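\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\onemax}{\textsc{OneMax}\xspace}
\newcommand{\binval}{\textsc{BinVal}\xspace}
\newcommand{\leadingones}{\textsc{LeadingOnes}\xspace}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\gain}{gain}

\title{The Univariate Marginal Distribution Algorithm Optimises\\
Every Linear Function in $\bigO(\lambda n)$ Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimation of Distribution Algorithms (EDAs) optimise by repeatedly fitting a
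probabilistic model to the best of their own samples. Their runtime is
understood on only a few benchmark functions. For the Univariate Marginal
Distribution Algorithm (UMDA), which selects $\mu$ out of $\lambda$ samples,
the known guarantees on linear functions concern two extreme cases. Dang, Lehre
and Nguyen proved the bound $\bigO(\lambda n)$ for \onemax with small
populations, and the bound $\bigO(n\lambda\log\lambda+n^2)$ for \binval.

We prove that the UMDA with the usual margins optimises \emph{every} linear
function in expected time $\bigO(\lambda n)$. This holds for all $\mu\ge1$ and
$\lambda\ge\max\{(1+\delta)e\mu,\,a\ln n\}$, where $\delta>0$ is any constant
and $a$ depends only on $\delta$. With a logarithmic population, the expected
time is $\Theta(n\log n)$ on all linear functions with non-zero weights,
whereas the best earlier bound for \binval was quadratic. The bound is attained
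by \binval when $\lambda=\Theta(\mu)$, and the constant $e$ cannot be lowered.
With narrower margins, the upper bound extends to all strictly monotone
functions. The proof uses Harris's inequality to reduce truncation selection
under an arbitrary product distribution to an estimate known from the
$(1+1)$~EA.
\end{abstract}

\section{Introduction}\label{sec:intro}

An Estimation of Distribution Algorithm (EDA) keeps a probability distribution
on the search space, draws candidate solutions from it, and adapts it to the
better candidates. A \emph{univariate} EDA on $\{0,1\}^n$ uses a product
distribution, given by one \emph{marginal} per bit. The marginals are normally
confined to $[1/n,1-1/n]$, so that no bit value is lost for good. The compact
Genetic Algorithm (cGA), Population-Based Incremental Learning (PBIL) and the
Univariate Marginal Distribution Algorithm (UMDA~\cite{MP96}) are the standard
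examples; see \cite{KWsurvey} for a survey of their theory.

Linear functions are a basic test for a search heuristic. The $(1+1)$
Evolutionary Algorithm (EA) optimises each of them with $\bigO(n\log n)$
expected fitness evaluations \cite{DJW02,Witt13}, whether the weights are
equal, as in \onemax, or exponentially spread, as in \binval. A product
distribution seems well suited to such functions, yet the evidence for EDAs has
been less favourable. Droste~\cite{Droste06} found that linear functions are
not all equally hard for the cGA without margins, and Witt~\cite{Witt18} proved
that it needs $\Omega(n^2)$ evaluations on \binval. Doerr and
Krejca~\cite{DKsig} designed a significance-based cGA that solves both \onemax
and \binval in time $\bigO(n\log n)$, and left open whether it does so on all
linear functions. Florescu et al.~\cite{FKLS24} obtained a quasi-linear bound
for the cGA on a dynamic variant of \binval, using margins $1/(n\log^7n)$.

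The UMDA samples $\lambda$ individuals per generation and sets the marginals to
the frequencies among the $\mu$ best. Dang, Lehre and Nguyen~\cite{DLN19}
analysed it with the level-based theorem~\cite{CDEL18}, for
$\mu=\Omega(\log n)$. Their bound for \binval and \leadingones is
$\bigO(n\lambda\log\lambda+n^2)$ and requires $\lambda\ge(1+\delta)e\mu$. Their
bound for \onemax is $\bigO(\lambda n)$ if $\mu\le\sqrt{(1-c)n}$ and
$\lambda\ge13e\mu/(1-c)$ for a constant $c\in(0,1)$, and it is
$\bigO(\lambda\sqrt n)$ if $\mu=\Omega(\sqrt n\log n)$ and $\lambda/\mu$ is
large enough. Witt~\cite{Witt19} independently proved bounds of the same order
on \onemax for any constant ratio $\lambda/\mu>1$, and Krejca and
Witt~\cite{KW20} proved the lower bound $\Omega(\mu\sqrt n+n\log n)$ in that
setting. The bound for \binval has been carried over to PBIL~\cite{LN18}. Later
work improved the dependence of the level-based theorem on its
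parameters~\cite{DKup}, and gave lower bounds~\cite{LN19} and, for large
populations, tight bounds~\cite{DKlo} on \leadingones. We know of no
subquadratic bound for the UMDA with $\mu>1$ on \binval, and of no analysis of
it on the whole class of linear functions.

\begin{table}[t]
\centering\small
\caption{Optimisation time of the UMDA with margins $1/n$. Constants in lower
bounds on population sizes must be sufficiently large.}\label{tab:summary}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Problem & Constraints & Runtime\\
\midrule
\onemax
 & $\mu=\Omega(\log n)$, $\mu\le\sqrt{(1-c)n}$, $\lambda\ge13e\mu/(1-c)$
 & $\bigO(\lambda n)$ \cite{DLN19}\\
 & $\mu=\Omega(\log n)\cap o(n)$, $\lambda=(1+\Theta(1))\mu$
 & $\bigO(\lambda n)$ \cite{Witt19}\\
 & $\mu=\Omega(\sqrt n\log n)$, $\lambda=\Omega(\mu)$
 & $\bigO(\lambda\sqrt n)$ \cite{DLN19}\\
\midrule
\binval
 & $\mu=\Omega(\log n)$, $\lambda\ge(1+\delta)e\mu$
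 & $\bigO(n\lambda\log\lambda+n^2)$ \cite{DLN19}\\
 & $\lambda=\bigO(\mu)$, $\lambda\le e^{n/8}$
 & $\Omega(\lambda n)$ [Thm.~\ref{thm:binval}]\\
 & $\lambda\le(1-\delta)e\mu$
 & $e^{\Omega(\min\{\mu,n/\mu\})}$ [Thm.~\ref{thm:low}]\\
\midrule
All linear
 & $\lambda=\Omega(\log n)$, $\lambda\ge(1+\delta)e\mu$
 & $\bigO(\lambda n)$ [Thm.~\ref{thm:linear}]\\
 & $\lambda=\Theta(\log n)$, $\lambda\ge(1+\delta)e\mu$, no zero weight
 & $\Theta(n\log n)$ [Cor.~\ref{cor:nlogn}]\\
\bottomrule
\end{tabular}
\end{table}

Our main result, Theorem~\ref{thm:linear}, is the bound $\bigO(\lambda n)$ for
every linear function, provided that $\lambda\ge(1+\delta)e\mu$ and
$\lambda=\Omega(\log n)$. It strengthens two theorems of \cite{DLN19} at once.
For \binval, it removes the term $n^2$ and the factor $\log\lambda$ under the
same selective pressure, which lowers the best guarantee from $\bigO(n^2)$ to
$\bigO(n\log n)$. The $\bigO(\lambda n)$ bound for \onemax is extended to
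arbitrary weights and arbitrary $\mu$, with $e$ in place of $13e$. We do not
improve the bound for \leadingones, nor that for \onemax with large $\mu$.

Three lower bounds show that the result is sharp. The order $\lambda n$ is
attained on \binval when $\lambda=\Theta(\mu)$. If $\lambda\le(1-\delta)e\mu$,
then \binval takes superpolynomial time for all
$\mu=\omega(\log n)\cap o(n/\log n)$; by \cite{Witt19}, \onemax has no such
threshold. With small populations, every function with a unique optimum takes
time $\Omega(n\log n)$. Table~\ref{tab:summary} collects these results. We
prove them for margins $\chi/n$ with any constant $\chi>0$, where the threshold
becomes $e^\chi$. For $\chi<1$, the upper bound also holds for all strictly
monotone functions (Theorem~\ref{thm:monotone}). By contrast, the $(\mu+1)$~EA
needs superpolynomial time on some monotone functions at every mutation rate
$\chi/n$, once $\mu$ is a large enough constant~\cite{LZ21}.

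\emph{Related work on evolutionary algorithms:}
For $\mu=1$, the UMDA is a $(1,\lambda)$~EA after its first generation. This
case of our theorem is close to the bound $\bigO(n\log n+\lambda n)$ of Doerr
and K\"unnemann~\cite{DKlin} for the $(1+\lambda)$~EA on linear functions. For
larger $\mu$ there is no parent string, and the offspring may differ from one
another in any number of bits. We use the adaptive weights that
Witt~\cite{Witt13} introduced for the $(1+1)$~EA. The new ingredient is
inequality~\eqref{eq:gain}, which shows that these weights make progress under
\emph{every} product distribution. As a consequence, we need no control of
genetic drift.

Section~\ref{sec:prelim} defines the problems and the algorithm and states our
tools. Section~\ref{sec:upper} proves the upper bounds and
Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conclusion}
concludes. Two technical lemmas are proved in the Appendix.

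\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $v_+=\max\{v,0\}$. Given weights $g_i$, we put
$g(x)=\sum_ig_ix_i$ for a real vector $x$ and $g(S)=\sum_{i\in S}g_i$ for a set
$S$ of positions. A function of a bitstring is \emph{non-decreasing} if
changing a zero to a one never lowers it. Throughout, $n$ is sufficiently
large. Hidden constants depend only on the constants $\chi$ and $\delta$ in the
theorems, and never on $\mu$, $\lambda$ or the fitness function.

\subsection{Problems}

All functions are defined on $\{0,1\}^n$ and are to be maximised.

\begin{definition}
A function $f$ is \emph{linear} if $f(x)=w_0+\sum_{i=1}^nw_ix_i$ with real
$w_i$. \onemax has $w_i=1$, and \binval has $w_i=2^{n-i}$, for $i\in[n]$.
\end{definition}

\begin{definition}
A function $f$ is \emph{strictly monotone} if changing a zero to a one always
increases $f$ strictly.
\end{definition}

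\subsection{Univariate Marginal Distribution Algorithm}

Let $1\le\mu<\lambda$, let $\chi>0$ be a constant, and put $r:=\chi/n$ and
$\gamma:=\mu/\lambda$. The \emph{UMDA with margins $\chi/n$} starts from the
frequencies $\hat p_0(i)=1/2$. Generation $t=0,1,\dots$ consists of four
operations.
\begin{enumerate}
\item Set $p_t(i):=\max\{r,\min\{1-r,\hat p_t(i)\}\}$ for each $i$.
\item Sample and evaluate $\lambda$ offspring. All bits are independent, and
bit $i$ is one with probability $p_t(i)$.
\item Select the $\mu$ fittest offspring, breaking ties uniformly at random.
\item Set $\hat p_{t+1}(i):=X_i/\mu$, where $X_i$ is the number of selected
offspring with a one at position $i$.
\end{enumerate}
The usual algorithm, which is the one in \cite{DLN19}, has $\chi=1$. The
\emph{optimisation time} $T$ is the number of evaluations until an optimum is
first sampled. When we study a single generation, we condition on the past,
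drop the index $t$, and mark quantities of the next generation with a prime.

\subsection{Variable Drift Theorem}

\begin{theorem}[\cite{Johannsen10}; see also \cite{Lengler20}]\label{thm:drift}
Let $(\Psi_t)$ be a process with values in $\{0\}\cup[1,b]$, adapted to a
filtration $(\mathcal F_t)$, and let $h\colon[1,b]\to(0,\infty)$ be
non-decreasing. If $\E[\Psi_t-\Psi_{t+1}\mid\mathcal F_t]\ge h(\Psi_t)$
whenever $\Psi_t\ge1$, then the expected number of steps until $\Psi_t=0$ is at
most $1/h(1)+\int_1^b dv/h(v)$.
\end{theorem}

\subsection{The Inequalities of Harris and Hoeffding}

\begin{theorem}[\cite{Harris60}]\label{thm:harris}
If $x$ is a string of independent bits and $F_1,F_2$ are non-decreasing, then
$\E[F_1(x)F_2(x)]\ge\E[F_1(x)]\,\E[F_2(x)]$.
\end{theorem}

We also use Hoeffding's inequality~\cite{Hoeffding63}: if $Y$ is a sum of $k$
independent variables in $[0,1]$ and $v>0$, then $\Pr(Y\ge\E[Y]+v)$ and
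$\Pr(Y\le\E[Y]-v)$ are both at most $e^{-2v^2/k}$.

\subsection{Truncation Selection}

In expectation, truncation selection is a mixture of threshold rules. Let $x$
be one offspring. For $\alpha\in(0,1)$, let $\tau_\alpha$ be the fitness value
with $\Pr(f(x)>\tau_\alpha)<\alpha\le\Pr(f(x)\ge\tau_\alpha)$. Define
$s_\alpha(x):=1$ if $f(x)>\tau_\alpha$ and $s_\alpha(x):=0$ if
$f(x)<\tau_\alpha$. On the remaining strings, let $s_\alpha$ take the constant
value in $(0,1]$ for which $\E[s_\alpha(x)]=\alpha$.

\begin{lemma}\label{lem:mixture}
Let $A$ be the $(\mu+1)$-th smallest of $\lambda$ independent uniform variables
on $[0,1]$. For any weights $g_i$,
\[
\E[g(\hat p')]=\int_0^1\frac{\E[g(x)s_\alpha(x)]}{\alpha}\,\Pr(A\in d\alpha).
\]
Moreover, $\Pr(A>4\gamma)\le1/2$, and
$\Pr(A>\gamma+\eps)\le e^{-2\eps^2\lambda}$ for $0<\eps<1-\gamma$.
\end{lemma}

\begin{proof}
Give an offspring of fitness $v$ the rank $U:=\Pr(f(x)>v)+\xi\Pr(f(x)=v)$, with
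an independent uniform $\xi\in[0,1]$. The $\lambda$ ranks are independent and
uniform, and $\Pr(U<\alpha\mid x)=s_\alpha(x)$. Choosing the $\mu$ smallest
ranks is truncation selection with uniform tie-breaking. Condition on the set
of selected indices and on the $(\mu+1)$-th smallest rank being $\alpha$. Each
selected offspring is then distributed as $x$ given $U<\alpha$, which proves
the formula. The first tail bound is Markov's inequality with
$\E[A]=(\mu+1)/(\lambda+1)\le2\gamma$. The second is Hoeffding's inequality for
$\Pr(\Bin(\lambda,\gamma+\eps)\le\mu)$.
\end{proof}

\section{Runtime of the UMDA on Linear and Monotone Functions}\label{sec:upper}

A linear function can have $2^n$ fitness values, so we measure progress by a
weighted sum of the frequencies and do not use fitness levels. There are two
difficulties. First, the upper margin introduces up to $\chi$ new wrong bits
per offspring in expectation. Light wrong bits survive while selection is
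occupied with heavy ones, and the gain from selection must outweigh this loss.
Second, the gain is small when nearly all offspring agree, although the few
improved ones are then multiplying. We reward this growth with a second,
bounded term in the potential. Exponential terms of this kind also occur in the
analysis of non-elitist populations by Dang and Lehre~\cite{DL16}; we combine
them over a range of scales.

\begin{theorem}\label{thm:linear}
For all constants $\chi,\delta>0$ there is a constant $a>0$ such that the
following holds. The UMDA with margins $\chi/n$, any parent population size
$\mu\ge1$, and offspring population size
$\lambda\ge\max\{(1+\delta)e^{\chi}\mu,\ a\ln n\}$ has expected optimisation
time $\bigO(\lambda n)$ on every linear function.
\end{theorem}

\begin{theorem}\label{thm:monotone}
For all constants $\chi\in(0,1)$ and $\delta>0$ there is a constant $a>0$ such
that the following holds. The UMDA with margins $\chi/n$, any $\mu\ge1$, and
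$\lambda\ge\max\{(1+\delta)\mu/(1-\chi),\ a\ln n\}$ has expected optimisation
time $\bigO(\lambda n)$ on every strictly monotone function.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:linear} and~\ref{thm:monotone}]
The algorithm treats zeros and ones symmetrically, so in the linear case we may
assume that no weight is negative. Bits of weight zero affect neither selection
nor optimality, and we delete them. In both cases, $f$ is now a strictly
monotone function of at most $n$ bits, with the all-ones string as its optimum,
and the margin is $r=\chi/n$.

Let $\sigma:=e^{-\chi}$ in the linear case and $\sigma:=1-\chi\le e^{-\chi}$ in
the monotone case. Put $\eps:=\sigma\delta/(5(1+\delta))<1/5$ and
$a:=\eps^{-2}$. For large $n$ we have $r<1/2$ and
\begin{equation}\label{eq:param}
\gamma\le\sigma-5\eps,\qquad (1-r)^n\ge\sigma-\eps,\qquad
e^{-2\eps^2\lambda}\le n^{-2}.
\end{equation}

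\medskip\noindent\textbf{Step 1: The weights.}
Let $G:=e^{\chi/\eps}$. In the linear case, Lemma~\ref{lem:weights} in the
Appendix provides a non-decreasing, subadditive function
$\phi\colon[0,\infty)\to[0,G]$, with $\phi(0)=0$ and $\phi(v)\ge1$ for $v>0$,
such that the weights $g_i:=\phi(w_i)$ have the following property. For every
$v>0$ there is a set $R_v$ of positions with
\begin{equation}\label{eq:weights}
r\,g(R_v)\le\eps\phi(v),\qquad\text{and}\qquad
g(S\setminus R_v)\le\phi(v)\ \text{ for all $S$ with }w(S)\le v.
\end{equation}
In the monotone case, let $g_i:=1$. In both cases $1\le g_i\le G$, and we
define
\[
L:=\sum_ig_i\,(1-\hat p(i)).
\]

Consider one generation and one offspring $x$. Let $B:=\{i:p(i)=1-r\}$ be the
set of positions at the upper margin, and let $S:=\{i\in B:x_i=0\}$. Let $y$ be
obtained from $x$ by setting all bits in $B$ to one. Then $y$ and $S$ are
independent, $g(x)=g(y)-g(S)$, and
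\begin{equation}\label{eq:split}
\Pr(S=\emptyset)\ge\sigma-\eps,\qquad \E[|S|]\le\chi,\qquad
\E[g(y)]\ge g(\hat p).
\end{equation}
The last inequality holds because $y_i=1$ for $i\in B$ and $p(i)\ge\hat p(i)$
for $i\notin B$. By Lemma~\ref{lem:mixture},
\begin{equation}\label{eq:mix}
\E[L-L']=\E[\gain(A)],\qquad\text{where}\quad
\gain(\alpha):=\frac{\E[g(x)s_\alpha(x)]}{\alpha}-g(\hat p).
\end{equation}
Since $s_\alpha$ is non-decreasing, Theorem~\ref{thm:harris} and
\eqref{eq:split} give, for every $\alpha$,
\begin{equation}\label{eq:crude}
\gain(\alpha)\ge\E[g(x)]-g(\hat p)\ge-G\chi.
\end{equation}

\medskip\noindent\textbf{Step 2: The gain from one threshold.}
Fix $\alpha\le\gamma+\eps$, and write $s=s_\alpha(x)$ and $\tau=\tau_\alpha$.
We claim that
\begin{equation}\label{eq:gain}
\gain(\alpha)\ge\eps\,Q(\alpha),\qquad\text{where}\quad
Q(\alpha):=\frac{\Pr(f(y)>\tau)}{\alpha}+\Pr(f(y)<\tau).
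\end{equation}
Let $F(y):=\phi((f(y)-\tau)_+)$ in the linear case and $F(y):=\ind{f(y)>\tau}$
in the monotone case. Put
\[
\psi(y):=(1-\eps)F(y)-\eps\,\ind{f(y)<\tau}.
\]
Changing bit $i$ from zero to one raises $F$ by at most $g_i$. In the linear
case this is because $\phi$ is non-decreasing and subadditive. The same change
therefore raises $\psi$ by at most $(1-\eps)g_i+\eps\le g_i$. Hence
$g(y)-\psi(y)$ is a non-decreasing function of $y$, and thus of $x$.
Theorem~\ref{thm:harris} yields
$\E[(g(y)-\psi(y))s]\ge\alpha\,\E[g(y)-\psi(y)]$. Together with
$g(x)=g(y)-g(S)$ and \eqref{eq:split}, this gives
\begin{equation}\label{eq:harris}
\alpha\gain(\alpha)\ge\E\bigl[(\psi(y)-g(S))\,s\bigr]-\alpha\,\E[\psi(y)].
\end{equation}

We next show that, for every value of $y$,
\begin{equation}\label{eq:pointwise}
\E\bigl[(\psi(y)-g(S))\,s\bigm|y\bigr]\ge(\sigma-3\eps)F(y).
\end{equation}
If $f(y)<\tau$, then $s=0$. If $f(y)=\tau$, then $\psi(y)=0$, and $s>0$ forces
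$S=\emptyset$ by strict monotonicity. In these two situations both sides
vanish. Suppose now that $v:=f(y)-\tau>0$. Then $s=1$ when $S=\emptyset$, and
$\psi(y)s\ge F(y)s-\eps F(y)$. So it suffices to prove
$\E[(F(y)-g(S))s\mid y]\ge(\sigma-2\eps)F(y)$.

In the linear case, $F(y)=\phi(v)$, and $s>0$ implies $w(S)\le v$. By
\eqref{eq:weights},
\[
(\phi(v)-g(S))\,s\ge\phi(v)\,\ind{S=\emptyset}-g(S\cap R_v).
\]
As $S$ is independent of $y$, the right-hand side has conditional expectation
at least $(\sigma-\eps)\phi(v)-r\,g(R_v)\ge(\sigma-2\eps)\phi(v)$. In the
monotone case, $F(y)=1$ and $(1-|S|)s\ge1-|S|$, which has expectation at least
$1-\chi=\sigma$. (This is the estimate used for the $(1+1)$~EA in
\cite{DJSWZ13}.) This proves \eqref{eq:pointwise}.

Finally, $\E[\psi(y)]\le\E[F(y)]-\eps\Pr(f(y)<\tau)$ and
$\alpha\le\sigma-4\eps$. Inserting \eqref{eq:pointwise} into \eqref{eq:harris},
we obtain
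\[
\alpha\gain(\alpha)\ge\eps\,\E[F(y)]+\alpha\eps\Pr(f(y)<\tau).
\]
Since $F(y)\ge\ind{f(y)>\tau}$, the claim \eqref{eq:gain} follows.

\medskip\noindent\textbf{Step 3: The drift of $L$.}
Let $D:=\{i:\hat p(i)\le1/2\}$, and let $z$ be the string with zeros exactly on
$D$. Define
\[
\rho:=\sum_i\Pr(y_i\ne z_i),\qquad u:=\sum_{i\in D}p(i),\qquad
\Delta:=\begin{cases}1&\text{if }\rho\ge\eps,\\
\min\{1,u/\gamma\}&\text{if }\rho<\eps.\end{cases}
\]
Each term of $\rho$ is at most $1/2$. We show that $Q(\alpha)\ge\eps\Delta/4$
whenever $\alpha\le\min\{\gamma+\eps,4\gamma\}$.

\smallskip\noindent\underline{Case 1:} $\rho\ge\eps$.
Either $D$ or its complement contributes at least $\eps/2$ to $\rho$. Inside
that set we choose a subset $J$ whose contribution lies in $[\eps/2,1/2]$. If
some position contributes at least $\eps/2$, we take it alone. Otherwise we add
positions until the sum first reaches $\eps/2$. The event $y_J=z_J$ has
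probability at least $1/2$, and its complement has probability at least
$1-e^{-\eps/2}\ge\eps/4$. Fix the bits of $y$ outside $J$. Since $z_J$ is all
zeros or all ones, strict monotonicity shows that the fitness for $y_J=z_J$
differs from every fitness with $y_J\ne z_J$. So $f(y)\ne\tau$ holds throughout
one of the two events. Hence $Q(\alpha)\ge\Pr(f(y)\ne\tau)\ge\eps/4$.

\smallskip\noindent\underline{Case 2:} $\rho<\eps$.
Here $\Pr(y=z)\ge1-\eps\ge1/2$. Changing bit $i\in D$ of $z$ to one gives a
fitter string, and multiplies the probability by $p(i)/(1-p(i))\ge p(i)$. Thus
$\Pr(f(y)>f(z))\ge u/2$. If $\tau>f(z)$, then $Q(\alpha)\ge\Pr(y=z)\ge1/2$.
Otherwise $Q(\alpha)\ge u/(2\alpha)\ge u/(8\gamma)$. Either way,
$Q(\alpha)\ge\Delta/8\ge\eps\Delta/4$. For later use, the same argument applied
to $x$ shows that in this case
\begin{equation}\label{eq:consensus}
\Pr(x=z)\ge(1-\eps)(\sigma-\eps)\ge\gamma+3\eps,\qquad
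\Pr(f(x)>f(z))\ge(\gamma+3\eps)u.
\end{equation}

\smallskip
By Lemma~\ref{lem:mixture} and \eqref{eq:param}, the event $A>\gamma+\eps$ has
probability at most $n^{-2}$, and on it we use \eqref{eq:crude}. Outside it,
$\gain(A)\ge0$ by \eqref{eq:gain}. The event
$A\le\min\{\gamma+\eps,4\gamma\}$ has probability at least $1/4$, and on it
$\gain(A)\ge\eps^2\Delta/4$. With $c_1:=\eps^2/16$, equation \eqref{eq:mix}
gives
\begin{equation}\label{eq:driftL}
\E[L-L']\ge c_1\Delta-G\chi n^{-2}.
\end{equation}

\medskip\noindent\textbf{Step 4: The growth of rare ones.}
Let $K:=\mu\sum_{i\in D}\hat p(i)$, and define for $k\ge0$
\[
H(k):=e^{-\eps k}+\int_0^1\exp\Bigl(-\frac{\eps k}{1+\mu v^2}\Bigr)\,dv.
\]
The function $H$ is decreasing and takes values in $(0,2]$. We claim that if
$\rho<\eps$ and $u<\gamma$, then
\begin{equation}\label{eq:driftH}
\E[H(K)-H(K')]\ge\frac{\eps^2}{6}\min\{\lambda u,\sqrt u\}-\frac{4u}{\gamma}.
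\end{equation}

Put $m:=\lambda u<\mu$. Let $N$ be the number of offspring fitter than $z$, and
let $M$ be the total number of ones that the $\lambda$ offspring have in $D$. A
string fitter than $z$ has a one in $D$, so $N\le M$. Suppose that $M\le\mu/2$.
Then these $N$ offspring are all selected, and no frequency in $D$ rises above
$1/2$. Hence $D\subseteq D'$ and $K'\ge N$. Since $\E[M]=m$, Markov's
inequality gives $\Pr(M>\mu/2)\le2u/\gamma$. Therefore
\begin{equation}\label{eq:KN}
\E[H(K')]\le\E[H(N)]+4u/\gamma.
\end{equation}

By \eqref{eq:consensus}, $N$ is binomial with mean at least $(\gamma+3\eps)m$.
For $0<\theta\le\eps$ we have $1-e^{-\theta}\ge(1-\eps)\theta$, and so
\[
\E[e^{-\theta N}]\le\exp\bigl(-(1-e^{-\theta})\E[N]\bigr)
\le e^{-(\gamma+2\eps)\theta m}.
\]
On the other hand, $K\le\mu u=\gamma m$. As $\gamma+2\eps\le1$, it follows that
\begin{equation}\label{eq:laplace}
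e^{-\theta K}-\E[e^{-\theta N}]
\ge e^{-(\gamma+2\eps)\theta m}\bigl(e^{2\eps\theta m}-1\bigr)
\ge2\eps\,\theta m\,e^{-\theta m}.
\end{equation}
In particular, each exponential in $H$ contributes a non-negative amount to
$H(K)-\E[H(N)]$. If $m\le1$, the first one has $\theta=\eps$ and contributes at
least $2\eps^2me^{-\eps}\ge\eps^2\lambda u$. If $m>1$, consider
$v\in[\frac12\sqrt{m/\mu},\sqrt{m/\mu}]\subseteq[0,1]$. Then
$m/4\le1+\mu v^2\le2m$, so $\theta=\eps/(1+\mu v^2)$ satisfies
$\eps/2\le\theta m\le4\eps$. The right-hand side of \eqref{eq:laplace} is then
at least $\eps^2e^{-4\eps}\ge\eps^2/3$. The interval has length
$\frac12\sqrt{m/\mu}\ge\frac12\sqrt u$, so it contributes at least
$\eps^2\sqrt u/6$. With \eqref{eq:KN}, this proves \eqref{eq:driftH}.

\medskip\noindent\textbf{Step 5: The runtime.}
Let $\Psi:=0$ if the optimum was sampled in an earlier generation, and
otherwise let
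\[
\Psi:=1+L+\frac{c_1}{4}H(K)\in[1,\,2+Gn].
\]
Setting $\Psi'$ to zero can only increase the drift, so we may use
\eqref{eq:driftL} and \eqref{eq:driftH} to bound $\E[\Psi-\Psi']$ from below.
Assume that $\Psi\ge1$.

\smallskip\noindent\underline{Case 1:} $\rho\ge\eps$ or $u\ge\gamma$.
Then $\Delta=1$. Since $0<H\le2$, the drift is at least
$c_1-c_1/2-G\chi n^{-2}\ge c_1/4$.

\smallskip\noindent\underline{Case 2:} $\rho<\eps$ and $D=\emptyset$.
Then $z$ is the optimum. By \eqref{eq:consensus} and \eqref{eq:param}, it is
missed with probability at most $e^{-3\eps\lambda}\le n^{-2}$. The drift is at
least $1-(2+Gn)n^{-2}\ge1/2$.

\smallskip\noindent\underline{Case 3:} $\rho<\eps$, $u<\gamma$ and
$D\ne\emptyset$.
Then $\Delta=u/\gamma$. The terms in $u/\gamma$ from \eqref{eq:driftL} and
\eqref{eq:driftH} cancel, leaving
\[
\E[\Psi-\Psi']\ge\frac{c_1\eps^2}{24}\min\{\lambda u,\sqrt u\}-G\chi n^{-2}.
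\]
The positions in $D$, those in $B$, and the remaining ones contribute at most
$G|D|$, $G\chi$ and $G\rho$ to $L$, respectively. Hence $\Psi=\bigO(|D|)$, and
$u\ge r|D|=\Omega(\Psi/n)$. In particular, the first term is $\Omega(1/n)$ and
dominates the second.

\smallskip
For a sufficiently small constant $c_2>0$, the drift in all three cases is thus
at least $h(\Psi)$, where $h(v):=c_2\min\{\lambda v/n,\sqrt{v/n}\}$. For Cases
1 and 2, note that $h\le c_2\sqrt{2+G}$ on $[1,2+Gn]$. By
Theorem~\ref{thm:drift}, the expected number of generations is at most
\[
\frac1{h(1)}+\frac1{c_2}\int_1^{2+Gn}
\Bigl(\frac{n}{\lambda v}+\sqrt{\frac nv}\Bigr)dv
=\bigO\Bigl(\frac{n\log n}{\lambda}+n\Bigr)=\bigO(n).
\]
Each generation costs $\lambda$ evaluations.
\end{proof}

\section{Lower Bounds on the Runtime of the UMDA}\label{sec:lower}

We now examine the sharpness of Theorem~\ref{thm:linear}. The margins are
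$\chi/n$ throughout. For \binval we compare a generation with one in which
there is no selection. Lemma~\ref{lem:coupling} in the Appendix writes
$X_i=\tilde X_i+d_i$, where the $\tilde X_i\sim\Bin(\mu,p(i))$ are independent
and $d_i\ge0$. It also provides a random set $J\subseteq[n]$ such that
$Z:=\sum_{i\notin J}d_i$ satisfies, for all $\kappa>0$,
\begin{equation}\label{eq:Z}
\E[Z]\le\mu\ln(\lambda/\mu),\qquad
\Pr\bigl(Z\ge\mu\ln(\lambda/\mu)+\kappa\mu\bigr)\le e^{-2\kappa^2\mu^2/\lambda},
\end{equation}
and such that always
\begin{equation}\label{eq:J}
\sum_{j\in J}d_j\le\mu,\qquad
\sum_{j\in J,\ j>i}d_j\le\mu-X_i\quad\text{for every }i\in J.
\end{equation}

\subsection{BinVal under any selective pressure}

\begin{theorem}\label{thm:binval}
For $\mu<\lambda\le e^{n/8}$, the UMDA has expected optimisation time
$\Omega\bigl(\lambda n/(1+\ln(\lambda/\mu))\bigr)$ on \binval.
\end{theorem}

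\begin{proof}
Let $P_t:=\sum_ip_t(i)$, $b:=1+\chi+\ln(\lambda/\mu)$ and
$t_0:=\lfloor n/(16b)\rfloor$. The margins add at most $\chi$ to the sum of the
frequencies. By \eqref{eq:Z} and \eqref{eq:J}, the expected increase of $P_t$
in a generation is therefore at most $b$. So $P_t+b(t_0-t)$ is a non-negative
supermartingale for $t\le t_0$, with initial value at most $9n/16$. By the
maximal inequality, $P_t$ reaches $3n/4$ at some time $t\le t_0$ with
probability at most $3/4$. While $P_t<3n/4$, an offspring is optimal with
probability $\prod_ip_t(i)\le e^{P_t-n}\le e^{-n/4}$. Hence
\[
\Pr\bigl(T\le\lambda(t_0+1)\bigr)\le3/4+\lambda(t_0+1)e^{-n/4}=3/4+o(1).
\qedhere
\]
\end{proof}

This matches Theorem~\ref{thm:linear} when $\lambda=\Theta(\mu)$. For
$\lambda=n$ it gives $\Omega(n^2/\log n)$, so the curves of order $n^{3/2}$
fitted to the \binval experiments in \cite{DLN19} cannot describe the
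asymptotic growth.

\subsection{BinVal under low selective pressure}

Lehre and Nguyen~\cite{LN19} showed that the UMDA fails on \leadingones when
$\lambda/\mu$ is a constant below $e$. Their argument uses that the trailing
bits do not affect selection. On \binval every bit can affect selection, and we
argue differently: the margins create diversity faster than selection removes
it. A lower bound on the diversity of the model is also central to the analysis
of the cGA in \cite{LSW21}.

\begin{theorem}\label{thm:low}
For all constants $\chi>0$ and $\delta\in(0,1)$ there is a constant $c>0$ such
that the following holds. If $\mu<\lambda\le(1-\delta)e^\chi\mu$ and
$\nu:=\min\{\mu,n/\mu\}$, then the optimisation time of the UMDA on \binval is
at least $e^{c\nu}$ with probability $1-\bigO(e^{-c\nu})$.
\end{theorem}

\begin{proof}
Let $\kappa:=\delta/(4+3\chi)<1/4$ and $\beta:=4/(\kappa^2\mu)$. The statement
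is trivial for bounded $\nu$, so we assume $\nu\ge4/\kappa^3$. Then
$\beta\le\kappa$ and $1/\mu\le\kappa$.

\medskip\noindent\textbf{Step 1: A measure of diversity.}
For $v\in[0,1]$, let $\bar v:=\min\{v,1-v,\kappa\}$ and
$\zeta(v):=\bar v-\bar v^2/(2\kappa)$. The function $\zeta$ is symmetric about
$1/2$, non-decreasing on $[0,1-\kappa]$ and $1$-Lipschitz, and its derivative
is $(1/\kappa)$-Lipschitz. It satisfies $\bar v/2\le\zeta(v)\le\bar v$ and
$v(1-v)\le2\zeta(v)/\kappa$. For a vector $q$, put $W(q):=\sum_i\zeta(q(i))$.
Applying the margins moves frequencies towards $1/2$, so $W(p)\ge W(\hat p)$.
An offspring is therefore optimal with probability
\begin{equation}\label{eq:opt}
\prod_ip(i)\le e^{-\sum_i(1-p(i))}\le e^{-W(p)}\le e^{-W(\hat p)}.
\end{equation}

\medskip\noindent\textbf{Step 2: Sampling.}
The derivative of $e^{-\zeta}$ is $(2/\kappa)$-Lipschitz, and
$e^{-\zeta}\ge1/2$. Expanding at the mean $p(i)$ of $\tilde X_i/\mu$ gives
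\[
\E\bigl[e^{-\zeta(\tilde X_i/\mu)}\bigr]
\le e^{-\zeta(p(i))}+\frac{p(i)(1-p(i))}{\kappa\mu}
\le e^{-\zeta(p(i))}\bigl(1+\beta\zeta(p(i))\bigr).
\]
By independence, $\E[e^{-W(\tilde X/\mu)}]\le e^{-(1-\beta)W(p)}$.

\medskip\noindent\textbf{Step 3: Selection.}
Replacing $\tilde X_i$ by $X_i$ lowers the $i$-th term of $W$ by at most
$d_i/\mu$, and does not lower it at all unless $X_i>(1-\kappa)\mu$. The first
position in $J$ with $X_i>(1-\kappa)\mu$, if there is one, loses at most
$\kappa$, because $\zeta\le\kappa$. By \eqref{eq:J}, all later positions in $J$
together lose at most $\kappa$. Thus
$W(\hat p')\ge W(\tilde X/\mu)-Z/\mu-2\kappa$. Splitting according to the event
in \eqref{eq:Z}, and using Step 2 and $\lambda\le e^\chi\mu$, we get
\begin{equation}\label{eq:Wstep}
\E\bigl[e^{-W(\hat p')}\bigr]
\le\frac{\lambda}{\mu}\,e^{3\kappa}\,e^{-(1-\beta)W(p)}
+\exp(-2\kappa^2e^{-\chi}\mu).
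\end{equation}

\medskip\noindent\textbf{Step 4: The margins.}
If $W(\hat p)>\kappa^3\nu/4$, the first term on the right of \eqref{eq:Wstep}
is at most $e^{\chi+1}e^{-\kappa^3\nu/8}$. Suppose instead that
$W(\hat p)\le\kappa^3\nu/4$. A frequency outside $\{0,1\}$ contributes at least
$1/(2\mu)$ to $W(\hat p)$, so there are at most $2\mu W(\hat p)\le\kappa n$ of
them. At each other position, the margins raise $\zeta$ from $0$ to
$\zeta(r)\ge(1-\kappa)r$. Hence $W(p)\ge W(\hat p)+(1-2\kappa)\chi$. Since
$\beta W(\hat p)\le\kappa$ and $\beta\le\kappa$,
\[
(1-\beta)W(p)\ge W(\hat p)-\kappa+(1-3\kappa)\chi.
\]
The first term on the right of \eqref{eq:Wstep} is then at most
$(1-\delta)e^{(4+3\chi)\kappa}e^{-W(\hat p)}\le e^{-W(\hat p)}$.

\medskip\noindent\textbf{Step 5: The runtime.}
For a suitable constant $c>0$, we have shown that every generation satisfies
$\E[e^{-W(\hat p')}]\le e^{-W(\hat p)}+\bigO(e^{-3c\nu})$. As
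$W(\hat p_0)=\kappa n/2$, induction gives
$\E[e^{-W(\hat p_t)}]=\bigO((t+1)e^{-3c\nu})$. The first $N$ evaluations take
place in generations $t<N$. By \eqref{eq:opt} and a union bound,
$\Pr(T\le N)=\bigO(N^2e^{-3c\nu})$. Take $N=\lfloor e^{c\nu}\rfloor$.
\end{proof}

\subsection{Small population size}

The last bound follows the plan used for \onemax in \cite{SW19,KW20}: many
marginals reach the wrong margin, and a coupon collector argument applies. For
small populations, the first part needs no information about the fitness
function.

\begin{theorem}\label{thm:nlogn}
For $\mu<\lambda\le n^{1/5}$, the UMDA has optimisation time $\Omega(n\log n)$
with probability $1-o(1)$ on every function with a unique optimum.
\end{theorem}

\begin{proof}
By symmetry, let the optimum be $1^n$. Write $P(q):=\sum_iq(i)$ and
$V(q):=\sum_iq(i)(1-q(i))$, and put $b:=\sqrt{n\ln n}$ and
$t_1:=\lceil\mu\ln n\rceil$. By Hoeffding's inequality, the following holds in
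all generations $t<t_1$ with probability $1-\bigO(t_1\lambda^2n^{-2})=1-o(1)$.
Every offspring has at most $P(p_t)+b$ ones, and every two offspring have
Hamming distance at most $2V(p_t)+b$. Assume this event.

The sum of the Hamming distances over the $\binom\mu2$ pairs of selected
offspring is $\sum_iX_i(\mu-X_i)=\mu^2V(\hat p_{t+1})$. The margins add at most
$\chi$ to each of $P$ and $V$. Whichever offspring are selected, we thus have
\[
P(\hat p_{t+1})\le P(\hat p_t)+b+\chi,\qquad
V(\hat p_{t+1})\le(1-1/\mu)V(\hat p_t)+b+\chi.
\]
So no offspring before generation $t_1$ has more than $n/2+o(n)$ ones,
$P(\hat p_{t_1})\le n/2+o(n)$, and
$V(\hat p_{t_1})\le1+\mu(b+\chi)=o(n/\mu)$. A frequency outside $\{0,1\}$
contributes at least $1/(2\mu)$ to $V$, so there are only $o(n)$ of them. It
follows that at least $n/3$ frequencies are zero at time $t_1$.

Generate each later bit from its own uniform variable, the bit being one if the
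variable is below the marginal. A position with frequency zero keeps the
marginal $r$ until a one is sampled there. For the optimum to appear within the
next $N$ evaluations, each such position must have one of its next $N$
variables below $r$. This has probability at most $(1-(1-r)^N)^{n/3}$. For
$N=\lfloor n\ln n/(2\chi)\rfloor$ we have $(1-r)^N=\Omega(n^{-1/2})$, and the
probability is $o(1)$.
\end{proof}

Theorems~\ref{thm:linear} and~\ref{thm:nlogn} together give the following.

\begin{corollary}\label{cor:nlogn}
Under the conditions of Theorem~\ref{thm:linear} with $\lambda=\Theta(\log n)$,
the UMDA has expected optimisation time $\Theta(n\log n)$ on every linear
function with non-zero weights.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

The UMDA with the usual margins optimises every linear function in $\bigO(n)$
expected generations, once $\lambda$ is at least a suitable multiple of
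$\log n$ and $\lambda/\mu\ge(1+\delta)e$. With a logarithmic population it
therefore matches the $(1+1)$~EA, up to a constant factor, on the whole class.
\binval shows that the constant $e$ is best possible, and that the number of
generations is of the right order when $\lambda/\mu$ is bounded.

Some questions remain. Our hidden constant grows exponentially in $1/\delta$,
and we have not tried to optimise it. For unbounded $\lambda/\mu$,
Theorems~\ref{thm:linear} and~\ref{thm:binval} differ by a factor of order
$\log(\lambda/\mu)$. Finally, Theorem~\ref{thm:monotone} needs $\chi<1$, and we
do not know whether the UMDA with margins exactly $1/n$ is efficient on all
strictly monotone functions.

\appendix
\section{Appendix}

The first lemma extends the weights from the proof of Theorem~4 in the arXiv
version of \cite{Witt13} to a function of a real argument.

\begin{lemma}\label{lem:weights}
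Let $0<w_1\le\dots\le w_\ell$ with $\ell\le n$, let $\eps>0$, and let
$r=\chi/n$. There is a non-decreasing, subadditive function
$\phi\colon[0,\infty)\to[0,e^{\chi/\eps}]$, with $\phi(0)=0$ and $\phi(v)\ge1$
for $v>0$, such that for $g_i:=\phi(w_i)$ and every $v>0$ some set
$R_v\subseteq[\ell]$ satisfies \eqref{eq:weights}.
\end{lemma}

\begin{proof}
Put $\Gamma_k:=(1+r/\eps)^{k-1}$ and $w_{\ell+1}:=\infty$. Let $\phi(0):=0$ and
\[
\phi(v):=\min_{k\in[\ell+1]}\Gamma_k\max\{1,v/w_k\}\qquad(v>0).
\]
Then $1\le\phi(v)\le\Gamma_{\ell+1}\le e^{\chi/\eps}$ for $v>0$. Each function
under the minimum is non-decreasing, and its ratio to $v$ is non-increasing.
The minimum inherits both properties. The second gives subadditivity, since for
$v_1,v_2>0$
\[
\phi(v_1+v_2)=v_1\frac{\phi(v_1+v_2)}{v_1+v_2}+v_2\frac{\phi(v_1+v_2)}{v_1+v_2}
\le\phi(v_1)+\phi(v_2).
\]
Given $v>0$, let $k$ attain the minimum, and put $R_v:=\{i:i<k\}$. Since
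$g_i\le\Gamma_i$,
\[
r\,g(R_v)\le r\sum_{i<k}\Gamma_i=\eps(\Gamma_k-1)\le\eps\phi(v).
\]
For $k\le i\le\ell$ we have $g_i\le\Gamma_kw_i/w_k$. If $w(S)\le v$, then
$g(S\setminus R_v)\le\Gamma_kv/w_k\le\phi(v)$.
\end{proof}

The second lemma exposes the population one position at a time, as in
\cite{LN19}. The idea of separating an unbiased binomial part from the effect
of selection appears for \onemax in \cite{KW20}.

\begin{lemma}\label{lem:coupling}
In a generation of the UMDA on \binval, one can write $X_i=\tilde X_i+d_i$ with
independent $\tilde X_i\sim\Bin(\mu,p(i))$ and $d_i\ge0$, and choose a random
set $J\subseteq[n]$, such that \eqref{eq:Z} and \eqref{eq:J} hold.
\end{lemma}

\begin{proof}
\binval orders strings lexicographically. Reveal the bits of all offspring at
positions $1,2,\dots,n$ in turn. At each stage, $\mu-k$ offspring are
\emph{accepted} for some $k\ge1$, at least $k$ are \emph{undecided}, and the
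rest are \emph{rejected}. The undecided offspring share the same prefix, the
accepted ones have larger prefixes, and the rejected ones have smaller
prefixes. Initially $k=\mu$ and all offspring are undecided.

At position $i$, let $Y$ be the number of undecided offspring with a one. If
$Y\ge k$, reject the undecided offspring with a zero. If $Y<k$, put $i$ into
$J$ and accept the undecided offspring with a one, which lowers $k$ by $Y$.
After position $n$, the undecided offspring are identical, and $k$ of them
complete the selection. With $k$ denoting its value before position $i$, it
follows that $X_i$ equals $\min\{Y,k\}$ plus the number of ones at position $i$
among the $\mu-k$ offspring accepted earlier.

Just before revealing position $i$, \emph{mark} a fresh, uniformly random set of
$k$ undecided offspring. Let $\tilde X_i$ count the ones at position $i$ among
the $\mu$ accepted or marked offspring. Given everything revealed earlier,
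$\tilde X_i\sim\Bin(\mu,p(i))$, so these variables are independent. The marked
offspring have at most $\min\{Y,k\}$ ones, so $d_i:=X_i-\tilde X_i\ge0$.

For $i\in J$ we have $d_i\le Y$, which is the decrease of $k$. Also
$X_i\le\mu-k+Y$, so the new value $k-Y$ is at most $\mu-X_i$. As $k$ starts at
$\mu$ and stays positive, \eqref{eq:J} follows.

For $i\notin J$, the number $d_i$ counts the marked offspring rejected at
position $i$. Condition on the entire population, so that only the marks are
random. Remove the rejected offspring one at a time, in order of rejection, and
reveal for each whether it was marked when it was rejected. Just before a
removal, let $k+j$ offspring be undecided. Then $j$ equals $\lambda-\mu$ minus
the number of earlier removals, so $j$ takes each value in $[\lambda-\mu]$ at
most once. At most $k$ marks remain, placed uniformly among these $k+j$
offspring. The removed offspring is thus marked with conditional probability at
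most $k/(k+j)\le\mu/(\mu+j)$. Hence $Z$ is stochastically dominated by a sum of
independent Bernoulli variables with means $\mu/(\mu+j)$ for
$j\in[\lambda-\mu]$. These means add up to at most $\mu\ln(\lambda/\mu)$, and
Hoeffding's inequality gives \eqref{eq:Z}.
\end{proof}

\end{document}
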